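# Optimal Design in Collaborative Design Networks with Shared Performance Measures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider exactly optimal design in collaborative design networks with binary design parameters. Xiang, Chen and Havens obtained an exponential saving over exhaustive design for agents that share only design parameters. We give a randomized multiagent algorithm that is optimal for arbitrary interfaces and tables. Suppose that the chance variables in each interface have at most $s$ joint states, that each agent shares chance variables with at most $\Delta$ neighbours, and that each agent holds $o(n)$ of the $n$ design parameters. For fixed $s$, the expected cost is at most $2^{(1-1/\kappa+o(1))n}$ local evaluations, up to polynomial factors, where $\kappa=\max\{\Delta,\lfloor s/2\rfloor+1\}$. For unrestricted $s$, the same holds with $2\kappa$ in place of $\kappa$. Under the randomized Strong Exponential Time Hypothesis, both parameters matter. The saving in the exponent must tend to zero as $s$ grows, even on chains, and as $\Delta$ grows, even when $s=3$.

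## 1. INTRODUCTION

Designers in a supply chain often interact through the uncertain performance of a component. An assembler may care how likely a part is to fail without knowing how it is built. A collaborative design network (CDN) represents such dependencies by a tree of Bayesian subnets, one per agent. The task is to find an overall design of maximum expected utility.

Xiang, Chen and Havens [21, Theorem 7] proved that their algorithm CommunicateUtility finds such a design when every interface consists of design parameters. With $g$ agents holding at most $b$ parameters each, it uses $O(g2^b)$ local evaluations. For performance interfaces they gave a two-agent algorithm that examines all $2^n$ overall designs, and concluded that these interfaces bring no reduction. Xiang [20] later reduced the work within each agent. DPOP [15] applies a similar dynamic program to distributed constraint optimization.

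Shared chance variables are covered by work on influence diagrams and on MAP in Bayesian networks. These problems are NP-hard even for bounded treewidth and cardinality, where they admit fully polynomial approximation schemes [5, 11, 12, 13]. The exact algorithms in [5, 11] discard dominated partial solutions. To our knowledge, no worst-case bound of the form $(2-\varepsilon)^n$ has been given for exact design at each fixed treewidth and cardinality.

We remove the interface restriction from the theorem of [21]. Theorem 5 retains exact optimality and reduces to that theorem when only design parameters are shared. It gives an exponential saving whenever $s$ and $\Delta$ are bounded and each agent holds $o(n)$ parameters. Theorem 10 shows, under the randomized Strong Exponential Time Hypothesis, that neither the bound on $s$ nor the bound on $\Delta$ can be dropped.

The algorithm combines meeting in the middle [6] with geometric sampling and searching [2, 4, 10]. The lower bounds build on reductions for maximum inner product between two lists. These are the Chinese remainder encoding of Williams [19], its recursive form due to Chen [3], and the use of number fields by Saha, Xu and Ye [16]. We need encodings that many small agents can compute through narrow interfaces, and we prove the required versions in full.

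Section 2 gives the background. Section 3 treats two agents, and Section 4 gives an example. Section 5 presents the general algorithms and the main theorem. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. BACKGROUND

### 2.1 Collaborative Design Networks

A CDN has $n$ *design parameters*, which we take to be binary as in the analysis of [21]. It also has discrete performance measures and environmental factors, together called *chance variables*. Each chance variable has a conditional probability table, and the dependence graph is acyclic. Design parameters have no chance parents, but may be subject to constraints. A design is *valid* if it satisfies them.

The $g$ agents are the nodes of a *hypertree*. Each has a *subdomain* of variables, and the agents containing any given variable form a connected subtree. The *interface* of two adjacent agents is the intersection of their subdomains. Each probability table, constraint and utility table is held by exactly one agent, whose subdomain contains its variables.

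A *local design* assigns the design parameters of a subdomain, and a *partial design* assigns those of an interface. We absorb the utility weights into the utility tables $U_j$. The goal is to maximize
$$EU(\mathbf d)=\sum_j \mathbb E[U_j\mid \mathbf d]$$
over valid overall designs $\mathbf d$. We assume that one exists.

**DEFINITION 1.** A hyperlink is a *chance link* if its interface contains a chance variable, and a *design link* otherwise. The *blocks* are the components left after deleting the design links.

We use the following parameters.

| Symbol | Meaning |
|---|---|
| $b$ | most design parameters in one subdomain |
| $q$ | most design parameters in one interface ($q\le b$) |
| $m$ | most design parameters in one block ($m\le n$) |
| $s$ | most joint states of the chance variables in one interface |
| $\Delta$ | most chance links at one agent |

In the setting of [21, Theorem 7], every block is a single agent and $m=b$.

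### 2.2 Local Evaluation

Different blocks have disjoint chance variables, and each block holds the probability tables of its own. For any design, the product of these tables therefore sums to one. It follows that $EU$ is a sum of one term per block, each depending only on that block's design parameters.

Cut a block at a chance link whose chance variables are $Y$, and fix the design parameters of one side. Let $\psi$ be the product of that side's probability tables and $\omega$ the sum of its utility tables. The *pair* of this design is
$$p(Y)=\sum\psi,\qquad u(Y)=\sum\psi\,\omega,$$
where the sums run over the side's chance variables outside $Y$. If consistent designs of the two sides have pairs $(p,u)$ and $(p',u')$, then
$$p\cdot p'=1,\qquad \text{expected utility of the block}=p\cdot u'+u\cdot p'. \tag{1}$$

Pairs are computed recursively, as in [11]. An agent forms $(\psi,\psi\omega)$ from its own tables and combines it with the pairs of its children by
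$$(p,u)\otimes(p',u')=(pp',\,pu'+up').$$
It then sums out the chance variables outside its outgoing interface. This is correct by distributivity, because a variable summed out in one subtree occurs nowhere else.

We call this step, together with checking the agent's constraints, a *local evaluation*. Let $\tau\ge1$ bound its cost. Local evaluations have unit cost in [21]. Our upper bounds count arithmetic operations, and their expectations refer only to the algorithm's random choices.

## 3. OPTIMAL DESIGN WITH TWO AGENTS

Let two agents be joined by a chance link, and fix the partial design on it. Suppose that they have $N\ge1$ and $N'\ge1$ valid local designs consistent with it. Each agent lists its pairs, and we must maximize (1) over the two lists.

### 3.1 Local Designs As Affine Functions

A pair has up to $2s$ entries. However, the interaction needs only $s-1$ dimensions, even if influence crosses the interface in both directions.

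**PROPOSITION 2.** *In $(N+N')\,\mathrm{poly}(s)$ operations, one can assign an affine function $f$ on $\mathbb R^{s-1}$ to each $(p,u)$, and a point $\theta\in\mathbb R^{s-1}$ with an offset $\beta$ to each $(p',u')$, such that*
$$p\cdot u'+u\cdot p'=f(\theta)+\beta .$$

*Proof:* Take vectors $p_0$ and $p'_0$ from the two lists. Let $L$ be the span of all vectors $p$, and let $j=\dim L$. By (1), every $p-p_0$ lies in $L\cap(p'_0)^\perp$, which has dimension $j-1$. Every $p'-p'_0$ lies in $L^\perp$, which has dimension at most $s-j$. Now
$$p\cdot u'+u\cdot p'=(p-p_0)\cdot u'+u\cdot(p'-p'_0)+u\cdot p'_0+p_0\cdot u'.$$
Expand $p-p_0$ and $p'-p'_0$ in bases of the two subspaces, found by Gaussian elimination. The first two terms become an inner product $a\cdot\theta$ of length at most $s-1$, where $a$ depends only on $(p,u)$ and $\theta$ only on $(p',u')$. Pad with zeros, and put $f(\theta)=a\cdot\theta+u\cdot p'_0$ and $\beta=p_0\cdot u'$. ∎

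### 3.2 Matching Two Lists

Put $r=\lfloor s/2\rfloor$. A function $f$ *conflicts* with a point $(\theta,z)\in\mathbb R^s$ if $f(\theta)>z$. The following procedure is a one-level form of Clarkson's sampling method [4].

**ALGORITHM 1 (MATCH).**

1. Put $\rho=\lfloor\min\{N^{1/2},(N')^{1/(r+1)}\}\rfloor$. If $\rho<4s$, try all combinations and return a best one.
2. Draw a sample $S$ of $\rho-2s$ functions, uniformly with replacement. Choose a box whose interior contains $(\theta,f(\theta))$ for all listed $\theta$ and $f$. Let $P$ be the polytope of points in the box that conflict with no function in $S$.
3. For each listed $\theta$, compute $z=\max_{f\in S}f(\theta)$. Write $(\theta,z)$ as a convex combination of at most $s+1$ vertices of $P$.
4. When a vertex is first encountered, store the list of all functions that conflict with it.
5. For each $\theta$, maximize $f(\theta)$ over $S$ and the conflict lists of its vertices. Add its offset, and return the best combination found.

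**PROPOSITION 3.** *Match always returns an optimal combination. Its expected cost is at most*
$$\big(N^{1/2}N'+N(N')^{r/(r+1)}\big)\,\mathrm{poly}(s,\log(2NN')). \tag{2}$$
*For fixed $s$, an optimal combination can also be found at expected cost*
$$\big(N+N'+(NN')^{r/(r+1)}\big)\,\mathrm{poly}(\log(2NN')). \tag{3}$$

*Proof:* If step 1 returns, the answer is optimal and the cost is within (2). Otherwise, an affine function that conflicts with $(\theta,z)$ conflicts with some vertex in its convex combination. Step 5 therefore examines every function that beats the sample at $\theta$. This proves optimality.

For step 3, let $X$ be the current point and $F$ the smallest face containing it. Starting at $X$, move in a direction that keeps all tight constraints tight, until another becomes tight. At most $s$ such moves reach a vertex $v$ of $F$. If $X\ne v$, extend the ray from $v$ through $X$ to the boundary of $F$, and repeat with the new point. The dimension of the face decreases each time, so this gives the required combination in $\rho\,\mathrm{poly}(s)$ operations.

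The Upper Bound Theorem [14] implies that an $s$-dimensional polytope with at most $\rho$ facets has at most $2\rho^r$ vertices. Hence step 4 makes at most $2\rho^rN$ tests. Stored vertices are kept in a balanced search tree.

Every vertex is determined by $s$ of the $N+2s$ hyperplanes given by the functions and the box. Put $\lambda=2(s+1)\ln(N+2s)$. A point with more than $\lambda N/\rho$ conflicts lies in $P$ with probability at most $e^{-\lambda/2}$, because at least $\rho/2$ functions are drawn. By a union bound, some vertex of $P$ has that many conflicts with probability at most $1/N$. The longest conflict list thus has expected length at most $\lambda N/\rho+1$.

Up to the stated polynomial factor, the total cost is $\rho^rN+N'(\rho+N/\rho)=O(NN'/\rho)$. This is (2).

For (3), we use the following result of Chan [2], which builds on [10]. In fixed dimension $s$, any $N'$ ray-shooting queries from inside a polytope given by $N$ halfspaces can be answered within the bound (3), including preprocessing. Apply it to the part of the box above all the functions, shooting downward at each $\theta$. Degeneracies can be removed by an infinitesimal perturbation, which only breaks ties. ∎

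On rational input, Match uses numbers of polynomial length. Indeed, vertices and directions are obtained from the constraints by Cramer's rule, and each of the $O(s^2)$ moves applies a projective map with coefficients of polynomial length.

For $s\le3$, the bound (3) is nearly linear in $N+N'$. Two agents sharing a binary or ternary performance measure thus match, up to logarithmic factors, the cost that [21] obtains for a design interface.

## 4. EXAMPLE: DESIGN WITH A PERFORMANCE INTERFACE

A supplier and an assembler share a binary measure $y$. A supplier design has $P(y=1)=a$ and its own expected utility $h$, so $f(\theta)=h+a\theta$. An assembler design has expected utility $\beta+\theta P(y=1)$. Utilities are scaled for readability.

| Supplier design | $f(\theta)$ |
|---|---|
| 1 | $10$ |
| 2 | $9+0.4\theta$ |
| 3 | $7+0.7\theta$ |
| 4 | $3+\theta$ |

We ignore the size rules in steps 1 and 2, and take $S=\{f_1,f_3\}$ and $0\le\theta\le16$. The lower vertices of $P$ are $(0,10)$, $(30/7,10)$ and $(16,18.2)$. Their conflict lists are $\emptyset$, $\{f_2\}$ and $\{f_4\}$. Each assembler design consults the two vertices on either side of it.

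| Assembler design $(\theta,\beta)$ | Conflicts examined | Best supplier design | Total |
|---|---|---|---|
| $(2,9)$ | $f_2$ | 1 | 19 |
| $(5,8)$ | $f_2,f_4$ | 2 | 19 |
| $(10,6)$ | $f_2,f_4$ | 3 | 20 |
| $(15,1)$ | $f_2,f_4$ | 4 | 19 |

The optimum is 20. Every supplier design is the best reply to some assembler design, so dominance would discard none. On large lists, the saving comes from reusing short conflict lists.

## 5. OPTIMAL DESIGN IN GENERAL COLLABORATIVE DESIGN NETWORKS

Root the tree of blocks arbitrarily. For a block $\mathcal B$, let $E$ be its interface with its parent block, with $E=\emptyset$ at the root. Call its other design parameters *free*. Let $m_{\mathcal B}$ be its total number of design parameters, and put $\bar m_{\mathcal B}=\max\{0,m_{\mathcal B}-b-q\}$.

For a link inside the block, let $n_0\ge n_1$ be the numbers of free parameters that occur exclusively on each of its two sides.

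**PROPOSITION 4.** *Every block with at least two agents has a link with $n_1\ge\bar m_{\mathcal B}/\Delta$ and $n_0+n_1\ge\bar m_{\mathcal B}$.*

*Proof:* Direct each link toward the side with more exclusive free parameters, breaking ties arbitrarily. Some agent $A$ has no outgoing link. At least $\bar m_{\mathcal B}$ free parameters lie outside its subdomain, and each is exclusive to one of its at most $\Delta$ branches. The link to the branch with the most such parameters satisfies the first inequality. Every link satisfies the second, since $n_0+n_1\ge m_{\mathcal B}-2q$ and $q\le b$. ∎

Each such block selects a link as in Proposition 4, called its *cut*. Exchanging parameter counts suffices to find it.

**ALGORITHM 2 (COLLECTPAIRS).** Given a partial design $\mathbf e$ on $E$, an agent called by a neighbour $A_c$ in its block does the following.

1. Call CollectPairs in every other neighbour in the block.
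2. For each valid local design consistent with $\mathbf e$, consider every choice of one entry per received list whose labels agree with that design. Compute the resulting pair by a local evaluation.
3. Label each pair with the partial design on the interface with $A_c$. Keep a private pointer to the local design and entries that produced it.
4. Send the labeled pairs to $A_c$.

**ALGORITHM 3 (COLLECTBLOCK).** A block does the following.

1. Call CollectBlock in each child block. The agent that receives a child's table treats it as an additional utility table, with entries $-\infty$ acting as constraints.
2. If the block is a single agent, evaluate all its local designs. For each $\mathbf e$, record a best valid one consistent with $\mathbf e$.
3. Otherwise, for each $\mathbf e$, the two ends of the cut call CollectPairs in each other. For every label present in both lists, one end applies Propositions 2 and 3, taking the functions from the side with $n_1$ exclusive parameters. It records the best combination over all labels.
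4. Send the table $MEV(\mathbf e)$ of recorded values to the parent block, if any. Use $-\infty$ where no valid design was found.

**ALGORITHM 4 (COMMUNICATEDESIGN).**

1. Call CollectBlock in the root block, and select the empty partial design for it.
2. Process the blocks from the root outward. Each follows the pointers recorded for its selected $\mathbf e$, which fixes a local design at each of its agents. These designs select the partial designs of its child blocks.

**THEOREM 5.** *In every CDN, whatever its interfaces, the local designs fixed by CommunicateDesign form an optimal overall design. Put*
$$\bar m=\max\{0,m-b-q\},\qquad \kappa=\max\{\Delta,\lfloor s/2\rfloor+1\}.$$

*(a) The expected cost is at most $\tau\,\mathrm{poly}(n,g,s)\;2^{\,m-\bar m/(2\kappa)}$.*

*(b) For fixed $s$, using (3), it is at most $\tau\,\mathrm{poly}(n,g)\;2^{\,m-\bar m/\kappa}$.*

*(c) If all interfaces consist of design parameters, at most $g2^b$ local evaluations are made.*

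*Proof:* The agents containing a parameter are connected. Hence local designs that agree across every link define a single assignment. By induction on subtrees, CollectPairs returns exactly one entry for each valid assignment of its subtree that is consistent with $\mathbf e$. By Section 2.2, that entry carries the correct pair.

We claim that $MEV(\mathbf e)$ is the maximum total expected utility of the block and its descendants, over their valid designs extending $\mathbf e$. Use induction on the tree of blocks. Once the block's design is fixed, the remaining parameters of different child subtrees are disjoint. Their optimal contributions therefore add, and by induction these contributions are the tables received in step 1.

Step 2 maximizes the resulting sum directly. In step 3, the valid designs of the block correspond exactly to combinations of equally labeled entries. Equation (1) gives their values, and Proposition 3 finds the maximum. This proves the claim. At the root, the value is $\max EU$, and the pointers recover a consistent design attaining it.

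A single-agent block makes at most $2^{m_{\mathcal B}}\le2^b$ local evaluations and has $\bar m_{\mathcal B}=0$. This proves (c).

For any other block, let $q'$ be the number of free parameters in the cut interface, so that
$$m_{\mathcal B}=|E|+q'+n_0+n_1 .$$
Over all $\mathbf e$, each agent handles at most $2^{|E|+q'+n_0}=2^{m_{\mathcal B}-n_1}$ local designs and produces at most that many entries. By Proposition 4, $n_1\ge\bar m_{\mathcal B}/\kappa$.

There are at most $2^{|E|+q'}$ matching problems, each with $N\le2^{n_1}$ and $N'\le2^{n_0}$. By (2), their total cost, up to polynomial factors, is
$$2^{m_{\mathcal B}-n_1/2}+2^{m_{\mathcal B}-n_0/(r+1)}\le 2\cdot2^{m_{\mathcal B}-\bar m_{\mathcal B}/(2\kappa)},$$
where we used $n_0\ge\bar m_{\mathcal B}/2$. With (3), it is
$$2^{m_{\mathcal B}-n_0}+2^{m_{\mathcal B}-n_1}+2^{m_{\mathcal B}-(n_0+n_1)/(r+1)}\le3\cdot2^{m_{\mathcal B}-\bar m_{\mathcal B}/\kappa}.$$
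Both bounds increase with $m_{\mathcal B}$. Summing over at most $g$ blocks proves (a) and (b). ∎

As in [21], no agent sends the values of its private design parameters. Lists within a block do reveal evaluations and the number of designs.

For a chain with $s\le3$, part (b) gives $2^{(n+b+q)/2}$ in place of $2^n$. Also, a network of bounded treewidth and cardinality has a tree decomposition of degree at most three with bounded bags. Using it as the hypertree gives expected time $(2-\varepsilon)^n$ times a polynomial, where $\varepsilon>0$ depends only on the two bounds.

## 6. LIMITS OF COMPLEXITY REDUCTION

By SETH we mean the randomized form of the hypothesis of [7]: for every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $n$ variables in time $O(2^{(1-\varepsilon)n})$.

We also use the Sparsification Lemma [7, 8]. For fixed $k$ and $\eta>0$, a $k$-CNF can be written, in time $2^{\eta n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\eta n}$ $k$-CNFs on the same variables. In each of them, every variable occurs in at most $c=c(k,\eta)$ clauses.

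Below, $k\ge3$, $D\ge2$, and $\log$ is to base two.

### 6.1 Packing Clauses Into Integers

**DEFINITION 6.** An array of vectors $x_{a,j}\in\{0,1\}^\ell$, with $a\le D$ and $j\le k$, is *null* if $\prod_j x_{a,j}[i]=0$ for every row $a$ and position $i$. A $(k,D)$-*packing* of *length* $\ell$ and *size* $B$ is a map $\varphi:\{0,1\}^\ell\to\{0,\dots,2^B-1\}$ and a set of integers $Z$ such that an array is null exactly when
$$\sum_{a=1}^D\prod_{j=1}^k\varphi(x_{a,j})\in Z. \tag{4}$$
The packing has *grain* $t$ if $t$ divides $\ell$ and $\varphi$ is a sum of integer tables, one for each of the $\ell/t$ consecutive segments of $t$ bits.

**PROPOSITION 7.** *For every $t\ge1$ there is a $(k,D)$-packing of length $t$ and size $O_k(t\log D)$.*

*Proof:* We first obtain suitable number fields. The Golod–Shafarevich criterion with split primes [9, 17] states the following. Let $K_0$ be a number field and $S$ a finite set of its finite primes. Let $d_1$ and $d_2$ be the dimensions, modulo squares, of its $S$-class group and its $S$-unit group. If $d_1\ge2+2\sqrt{d_2+1}$, then $K_0$ has an infinite pro-2 extension that is unramified at all places and in which $S$ splits completely.

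Take a real quadratic $K_0$ with at least 20 ramified primes, and let $S$ be its primes above 2. Genus theory gives $d_1\ge20-2-|S|\ge16$, while $d_2\le4$. So there is an absolute constant $R\ge1$ with the following property. For every power of two $M\ge2$, some totally real field of degree $M$ has discriminant at most $R^M$ and at least $M/2$ primes above 2. Choose $2t\le M<4t$. Let $\mathcal O$ be the ring of integers of this field and $\sigma_1,\dots,\sigma_M$ its embeddings.

*Short representatives.* The embeddings make $\mathcal O$ a lattice in $\mathbb R^M$. Its dual is the inverse different, whose nonzero elements have absolute norm at least $R^{-M}$. By the AM–GM inequality, they have length at least $\sqrt M/R$. Banaszczyk's theorem [1] bounds the covering radius of an $M$-dimensional lattice by $M$ divided by the shortest nonzero length in its dual. So $\mathcal O$ has covering radius at most $R\sqrt M$.

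Let $Q$ be the least power of two above $D$, and put $A=Q^2R^2$. The ring $\mathcal O/Q\mathcal O$ is a product of at least $t$ rings, each of characteristic $Q$. For $x\in\{0,1\}^t$, choose $\alpha_x\in\mathcal O$ whose first $t$ components are the bits of $x$ and whose length is at most $QR\sqrt M$. Then $\beta_x=\alpha_x^2$ has the same first $t$ components. Its conjugates are nonnegative and have mean at most $A$.

For an array, put $G=\sum_a\prod_j\beta_{x_{a,j}}$. Its $i$th component is the integer $\sum_a\prod_jx_{a,j}[i]$, which lies in $[0,Q)$. Hence $G$ determines whether the array is null.

*Separation.* Suppose two arrays give $\xi=G-G'\ne0$. By AM–GM, the $k$th roots of the conjugates of any product $\prod_j\beta_{x_{a,j}}$ have mean at most $A$. The $k$th root is subadditive, so the numbers $|\sigma_i\xi|^{1/k}$ have mean at most $2DA$. A further use of AM–GM gives
$$\prod_{i=1}^M\big(1+|\sigma_i\xi|^{1/k}\big)\le(1+2DA)^M .$$
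Since $\prod_i|\sigma_i\xi|\ge1$, we obtain $|\sigma_1\xi|\ge(1+2DA)^{-kM}$.

*Rounding.* Let $H$ be the least integer above $Dk(AM)^{k-1}(1+2DA)^{kM}$, and put $\varphi(x)=\lfloor H\sigma_1\beta_x\rfloor$. The sum in (4) is at most $H^k\sigma_1G$, and falls short of it by at most $Dk(HAM)^{k-1}$. Two arrays with the same sum therefore satisfy
$$|\sigma_1(G-G')|\le Dk(AM)^{k-1}/H<(1+2DA)^{-kM},$$
so $G=G'$. We may thus take $Z$ to be the set of sums of null arrays. Finally, $\varphi\le HAM$ and $\log(HAM)=O_k(t\log D)$. ∎

**PROPOSITION 8.** *There is a constant $C=C(k)$ such that $(k,D)$-packings of some length $\ell\in[\ell_0,2\ell_0]$ exist with*

*(a) grain $\lfloor\frac12\log\ell_0\rfloor$ and size $B\le C\ell_0\log D$, for fixed $D$ and all large $\ell_0$;*

*(b) grain $1$ and size $B\le C^{\log^*\ell_0}\,\ell_0\log D$, for all $D$ and $\ell_0\ge2$.*

*In both cases, the tables and the set $Z$ can be listed in time $O(2^{CB})$.*

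*Proof:* We first show how to lengthen a packing of length $\ell$ and size $B\ge\max\{2,\ell,\log D\}$ by any integer factor $h\le2^B$.

Put $X=2^{(k+1)B}$, which exceeds every sum (4). By the standard estimate $\pi(2X)-\pi(X)>X/(3\ln 2X)$, there are distinct primes $p_1,\dots,p_h$ in $(X,2X]$. Choose $0\le e_i<p_1\cdots p_h$ congruent to 1 modulo $p_i$ and to 0 modulo the other primes. Define
$$\Phi(x^1,\dots,x^h)=\sum_i e_i\,\varphi(x^i).$$
The residue modulo $p_i$ of the sum (4) for $\Phi$ equals the sum (4) for $\varphi$ on the $i$th part. So $\Phi$ is a packing, which accepts a sum when all its residues lie in $Z$.

We do not reduce $\Phi$ modulo $p_1\cdots p_h$, so the grain is preserved. Its values are below $h(2X)^h2^B\le2^{B'}$, where $B'=(k+4)hB$. The new size again meets the initial requirement. Sieving for the primes and listing the accepted sums take time $2^{O_k(B')}$.

For (a), put $t=\lfloor\frac12\log\ell_0\rfloor$. Proposition 7 gives a packing of length $t$ and size $B_0=\lceil C_0t\log D\rceil$, where we take $C_0=C_0(k)\ge4$. To find one, test all $2^{B_02^t}$ maps against all $2^{Dkt}$ arrays. For fixed $D$, this takes time $2^{o(\ell_0)}$. Then lengthen once, with $h=\lceil\ell_0/t\rceil\le2^{B_0}$.

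For (b), start with $\ell=1$, $\varphi(x)=x$, $Z=\{0\}$ and size $\lceil\log D\rceil+1$. Lengthen by $h=\min\{2^\ell,\lceil\ell_0/\ell\rceil\}$ until the length reaches $\ell_0$. There are at most $\log^*\ell_0$ steps, and each multiplies $B/\ell$ by $k+4$. ∎

### 6.2 Polynomials As Expected Utilities

The next construction uses Turakainen's method [18] for turning arbitrary matrices into stochastic ones.

**PROPOSITION 9.** *Let $L_i(\mathbf d)=\sum_{l=1}^T f_{i,l}(\mathbf d)$ for $i\le\nu$, where each $f_{i,l}$ is an integer table over a set $J_l$ of design parameters. Fix a degree $K$, and put $s=\binom{\nu+K}{K}+1$.*

*There is a chain of $s$-state chance variables $Y_0,\dots,Y_T$, in which $Y_l$ has parents $Y_{l-1}$ and $J_l$, with the following property. For each rational polynomial $G$ of degree at most $K$, there is a table $h$ with*
$$\mathbb E[h(Y_T)\mid\mathbf d]=G(L_1(\mathbf d),\dots,L_\nu(\mathbf d)).$$
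*All tables are computable in polynomial time.*

*Proof:* Let $w_l\in\mathbb R^{s-1}$ list the monomials of degree at most $K$ in the partial sums up to index $l$. Then $w_0=(1,0,\dots,0)$. By the binomial theorem, $w_l=W_lw_{l-1}$ for an integer matrix $W_l$ that depends only on the parameters in $J_l$.

Define linear maps by
$$\Lambda w=\Big(w,-\sum_iw_i\Big),\qquad \Pi p=\Big(p_y-\tfrac1s\sum_ip_i\Big)_{y<s}.$$
They satisfy $\Pi\Lambda=I$, $\Pi\mathbf 1=0$ and $\mathbf 1^{\mathsf T}\Lambda=0$. Let $W\ge1$ bound the absolute values of all entries of all the $W_l$, and put $\gamma=1/(s^3W)$.

Give $Y_0$ the distribution $\mathbf 1/s+\gamma\Lambda w_0$, and give $Y_l$ the transition matrix
$$\tfrac1s\mathbf 1\mathbf 1^{\mathsf T}+\gamma\,\Lambda W_l\Pi .$$
Its entries are nonnegative and its columns sum to one. By induction, $Y_l$ has distribution $\mathbf 1/s+\gamma^{l+1}\Lambda w_l$. If $\lambda$ is the coefficient vector of $G$, take $h=\gamma^{-T-1}\Pi^{\mathsf T}\lambda$. ∎

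We regard $Y_0$ as an environmental factor and the other $Y_l$ as performance measures. A positive affine rescaling puts any utility table into $[0,1]$ without changing the optimal designs.

### 6.3 Chains and Stars

**THEOREM 10.** *Assume SETH, and let $0<\delta<1$. There are constants $s_0,\Delta_0,C_1$ and $\gamma_0>0$ such that optimal design cannot be solved in expected time $2^{(1-\delta)n}$, times a polynomial in the input size, on any of these classes:*

*(a) chains of $g=\lceil n^{\gamma_0}\rceil$ agents, with $b\le\lceil n/g\rceil$ and $s\le s_0$;*

*(b) chains with one design parameter per agent and $s\le C_1^{\log^*n}$;*

*(c) stars with $\Delta_0$ leaves, $b\le\lceil n/\Delta_0\rceil$ and $s=3$.*

*This holds even when each interface is a single performance measure and local evaluation takes polynomial time.*

*Proof:* Choose $k\ge3$ such that $k$-SAT has no $O(2^{(1-\delta/2)n})$ algorithm. Sparsify with $\eta=\delta/8$, and consider one resulting formula, which we may assume has a clause. Its variables are the design parameters.

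In each case we construct a function $F$ and a set $Z$ such that $\mathbf d$ satisfies the formula exactly when $F(\mathbf d)\in Z$. The packing used will have $CB\le\delta n/8$, so $Z$ is listed in time $O(2^{\delta n/8})$. For each $v\in Z$ we then build a CDN of polynomial size whose optimal designs maximize $-(F-v)^2$.

The formula is satisfiable exactly when, for some $v\in Z$, an optimal design has $F=v$. An algorithm of the excluded kind would thus decide $k$-SAT in expected time $2^{(1-3\delta/4)n}\mathrm{poly}(n)$. Truncating its run gives a bounded-error algorithm, contrary to the choice of $k$.

*Chains.* For (a), put $\gamma_0=1/(2k)$ and use Proposition 8(a). For (b), put $g=n$ and use Proposition 8(b). In both cases let $\ell_0=\lceil(c+1)n/D\rceil$, and let $t$ be the grain. For large $n$, the condition $CB\le\delta n/8$ holds with a sufficiently large constant $D$ in (a), and with a suitable $D=2^{O(\log^*n)}$ in (b).

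Distribute the variables evenly among the agents. Repeat literals so that each clause has exactly $k$. The *type* of a clause is the sequence of agents that own its literals. Group clauses of equal type into bundles of $t$, repeating clauses to fill incomplete bundles. For large $n$, the number of clauses is now at most
$$cn+g^k(t-1)\le(c+1)n\le D\ell .$$
Arrange the bundles in $D$ rows of $\ell/t$ bundles, repeating bundles as needed.

Let $x_{a,j}[i]=1$ when literal $j$ of clause $i$ in row $a$ is false. This array is null exactly when the formula is satisfied. Let $F$ be its sum (4).

Each of the $Dk$ numbers $\varphi(x_{a,j})$ is a sum of tables, and each table depends on at most $t$ parameters of a single agent. Add a zero table for each parameter, and order all tables by agent. In case (b), put all tables of the same parameter at one index $l$.

Apply Proposition 9 with $\nu=Dk$, $K=2k$ and the polynomial $-(F-v)^2$. Each agent holds its own segment of the chain and shares the last measure of that segment with the next agent. The last agent holds the utility. Since $s\le(Dk+1)^{2k}+1$, this proves (a) and (b).

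*Stars.* Distribute the variables evenly among $\Delta$ leaves. Each leaf is touched by at most $c\lceil n/\Delta\rceil$ clauses. Greedily colour the clauses with $\ell_0=kc\lceil n/\Delta\rceil$ colours, so that clauses touching a common leaf receive different colours.

Let $D\le\Delta^k$ be the number of nonempty sets of at most $k$ leaves. Take a $(k+1,D)$-packing from Proposition 8(a). Its size is $O_{k,c}(n\log\Delta/\Delta)$, so $CB\le\delta n/8$ for a sufficiently large constant $\Delta=\Delta_0$.

For a leaf $a$, let $z_a[i]=1$ when a clause of colour $i$ touches $a$ and all its literals in that leaf are false. For a set $S$ of leaves, let $\mu_S[i]=1$ when a clause of colour $i$ touches exactly the leaves in $S$. All other bits are zero. Put $L_a=\varphi(z_a)$ and
$$F=\sum_{1\le|S|\le k}\varphi(\mu_S)\,\varphi(\mathbf 1)^{k-|S|}\prod_{a\in S}L_a .$$
Because of the colouring, some clause is violated exactly when $\mu_S[i]\prod_{a\in S}z_a[i]=1$ for some $S$ and $i$. Hence $F\in Z$ exactly for the satisfying assignments.

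Each $L_a$ is a sum of tables over at most $kt=O(\log n)$ parameters of leaf $a$. Proposition 9, with $\nu=1$ and $K=2$, gives a private measure $Y'$ and tables $h'_1,h'_2$ such that $\mathbb E\,h'_j(Y')=L_a^j$. Define the shared measure $Y_a\in\{0,1,2\}$ by
$$P(Y_a=j\mid Y')=\tfrac13+\gamma h'_j(Y')\qquad(j=1,2),$$
with $\gamma>0$ small enough that $\gamma|h'_j|\le1/6$. Put $h_{a,0}=1$ and $h_{a,j}(y)=(\mathbf 1[y=j]-\frac13)/\gamma$ for $j=1,2$. Then $\mathbb E\,h_{a,j}(Y_a)=L_a^j$ for $j=0,1,2$.

Since $F$ is multilinear in the $L_a$, the polynomial $-(F-v)^2$ has degree at most two in each. Replace each power $L_a^j$ by $h_{a,j}(Y_a)$, and give the resulting table, with $3^{\Delta_0}$ entries, to the centre. The $Y_a$ are independent given the design, so its expectation is $-(F-v)^2$. This proves (c). ∎

NP-hardness with binary variables is known for polytree-shaped influence diagrams [13]. The following reduction to chains preserves the number of parameters. It shows that the exponent $1/2$ in Theorem 5(b) for binary chains extends the classical Subset Sum bound of [6].

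**PROPOSITION 11.** *Subset Sum with $n$ items reduces in polynomial time to optimal design on a chain with $n$ design parameters, $b=1$, $q=0$ and $s=2$.*

*Proof:* Let the weights be $w_l>0$, their total $W$, and the target $v$. Put $S_l=\sum_{i\le l}w_id_i$. Take $Y_0=0$ and
$$P(Y_l=1\mid Y_{l-1},d_l)=Y_{l-1}/2+2^{-l}w_ld_l/W .$$
Then $\mathbb E\,Y_l=2^{-l}S_l/W$. Moreover,
$$-(S_n-v)^2=-v^2-\sum_l w_ld_l\,(2S_{l-1}+w_l-2v).$$
Each summand, with its sign, is the expectation of a function of $(Y_{l-1},d_l)$. Rescale these functions into $[0,1]$ by a common positive affine map. Agent $l$ uses the $l$th function as the success probability of a private binary measure, and all successes have equal positive utility. An optimal design then minimizes $|S_n-v|$. ∎

## 7. CONCLUSION

Exactly optimal design can beat exhaustive design by an exponential factor even when agents share performance measures. For agents holding $o(n)$ parameters each, with polynomial-time local evaluation, it suffices that the interface state count $s$ and the degree $\Delta$ are bounded. Under SETH, neither bound suffices alone.

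Our lower bounds show that the saving must vanish as either parameter grows, but they do not match the rate $1/\kappa$. We also leave open whether Theorem 10(b) holds with constant $s$, and whether Theorem 10(c) holds with binary interfaces.
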